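# Invariant measure and metastability of Oja's online principal component algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient ascent (SGA) method of Oja computes an ordered eigenbasis from a data stream. The stable manifolds of its mean flow are known, but with a constant learning rate $\eta$ the algorithm crosses them forever. We determine this long-time behavior for Gaussian samples in every fixed dimension. First, we identify the invariant measure of the whole frame up to a factor bounded independently of $\eta$, even on exponentially unlikely events. Second, we derive its free energy and evaluate it on every stable manifold: the manifold of a permutation $\sigma$ has exponential weight $\exp(-\frac1{2\eta}\sum_j|\lambda_{\sigma(j)}^{-1}-\lambda_j^{-1}|)$, where the $\lambda_j$ are the eigenvalues of the covariance. Third, we prove an Eyring–Kramers law, with a closed-form prefactor, for the transitions between stable equilibria. The proofs rest on representing one SGA step as a chain of energy-conserving collisions.

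## 1. Introduction

Let $x\in\mathbb R^n$ be a centered random vector with covariance $A$. Online principal component analysis seeks the ordered eigenvectors of $A$ from independent samples $x_1,x_2,\dots$, each used only once. The SGA method [3] is the iteration
$$W_t=\mathrm{GS}\big((I+\eta x_tx_t^T)W_{t-1}\big),\tag{1.1}$$
where GS is Gram–Schmidt orthonormalization of the columns and $\eta>0$ is the learning rate. The first $k$ columns evolve without reference to the others, a property called semi-decoupling in [1]. We take $W_t\in SO(n)$ and treat fewer columns in Section 5.5. Throughout,
$$x_t\sim N(0,A),\qquad A=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1>\dots>\lambda_n>0.$$
We write $B=A^{-1}$, $b_i=1/\lambda_i$, $\gamma_k=\lambda_k-\lambda_{k+1}$ and $\Delta_k=b_{k+1}-b_k$.

### 1.1. The corresponding differential equation

Averaging (1.1) gives the flow
$$\dot q_j=Aq_j-(q_j^TAq_j)q_j-2\sum_{i<j}(q_i^TAq_j)q_i,\qquad j=1,\dots,n.\tag{1.2}$$
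Liu and Liu [1] proved that every solution tends to a signed permutation matrix, and they found the limit by a rank analysis.

Let $W_{[k]}$ be the leading $k\times k$ block of $W$, and let $D_k(W)=\det W_{[k]}$. For a permutation $\sigma$, let $\mathcal M_\sigma$ be the set of initial values whose $j$th column tends to $\pm e_{\sigma(j)}$ for every $j$. By Lemma 5.2 and Theorem 5.2 of [1],
$$k-\operatorname{rank}W_{[k]}=c_k(\sigma):=\#\{j\le k:\sigma(j)>k\}\qquad\text{on }\mathcal M_\sigma.\tag{1.3}$$
The stable equilibria are the diagonal sign matrices. Their basins are distinguished by the signs of $D_1,\dots,D_{n-1}$, which the flow preserves.

### 1.2. Previous results and unsolved problems

The algorithm preserves neither these ranks nor these signs. This raises two questions. How much of its time does it spend near each stable manifold? How long does it stay in a basin?

Error bounds [4–7], Gaussian and Ornstein–Uhlenbeck approximations [8, 9] and high-dimensional limits [10] describe typical behavior and do not answer these questions. The closest work is [2], which constructs a diffusion approximation on $O(n)$. It finds the invariant measure of that diffusion for $n=2$, where the dynamics is reversible.

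General large deviation theory [11, 12] expresses such exponents through optimization problems over paths, which can rarely be solved. Sharp transition times are known for reversible diffusions [13] and for nonreversible ones with a given Gibbs measure [14]. Without such a measure the prefactor contains a further term, derived formally in [15]. To our knowledge, neither the exponents nor the prefactors have been published for (1.1).

### 1.3. Main results

Choose independent orthogonal projectors $P_1,\dots,P_{n-1}$, where $P_k$ has rank $k$ and Bingham density proportional to $e^{-\beta\operatorname{tr}(BP)}$. The subspaces
$$V_k=\operatorname{Ran}(P_{n-1}P_{n-2}\cdots P_k)$$
almost surely form a complete flag. Let $\pi_\beta$ be the law of a frame in $SO(n)$ chosen uniformly among those whose first $k$ columns span $V_k$ for all $k$.

**The invariant measure.** Theorem 4.1 shows that the invariant measure $\mu_\eta$ of (1.1) satisfies
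$$C^{-1}\pi_{1/\eta}(S)\le\mu_\eta(S)\le C\pi_{1/\eta}(S)$$
for every Borel set $S$ of Haar measure at least $e^{-1/\eta}$. The constant $C$ does not depend on $\eta$.

**The free energy.** Theorem 4.2 gives the large deviations of $\mu_\eta$. The rate function is a lower envelope of weighted Rayleigh quotients of $A^{-1}$:
$$\mathcal F(W)=\min_{N\in\mathcal K}\operatorname{tr}(NW^TA^{-1}W)-\sum_{i=1}^n(n-i)b_i.\tag{1.4}$$
Here $\mathcal K$ is the closure of the set of sums $P_1+\dots+P_{n-1}$ for which $(V_k)$ is the standard flag. It does not depend on $A$. On stable manifolds the formula reduces to the ranks in (1.3):
$$\min_{\mathcal M_\sigma}\mathcal F=\sum_{k=1}^{n-1}\Delta_kc_k(\sigma)=\frac12\sum_{j=1}^n\Big|\frac1{\lambda_{\sigma(j)}}-\frac1{\lambda_j}\Big|.\tag{1.5}$$

**The transition times.** Theorem 5.1 shows that the time needed to reverse the sign of $D_k$ is asymptotically exponential, with rate
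$$\kappa_k=\frac{\eta\gamma_k\rho_k}{\pi}\exp\Big[-\Delta_k\Big(\frac1\eta+\frac{\operatorname{tr}A}2+\lambda_k+\lambda_{k+1}\Big)\Big],\tag{1.6}$$
where
$$\rho_k=\Big(\prod_{i<k}\frac{b_{k+1}-b_i}{b_k-b_i}\prod_{j>k+1}\frac{b_j-b_k}{b_j-b_{k+1}}\Big)^{1/2}.$$
As a consequence, $\eta_t=\Delta_k/\log t$ is the critical schedule for this sign to settle (Corollary 5.1).

Several ingredients come from elsewhere. The collision in Section 3 is the Yang–Baxter map of Goncharenko and Veselov [16]. Related maps with invariant product measures define lattice Landau–Lifshitz models [17]. Building a coupled stationary law from independent components in series follows Ferrari and Martin [18]. We also use a Jarzynski-type formula [19] and the reactive flux idea [20]. The right side of (1.5) is a weighted form of the depth of a permutation [21], and Corollary 5.1 is an analogue of Hajek's theorem [22].

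Section 2 fixes notation and gives a mixing estimate. Section 3 develops the collision representation. Section 4 treats the invariant measure and Section 5 the transitions. All lemmas are proved in the Appendix.

## 2. Premier

### 2.1. Notations and assumptions

The dimension $n\ge2$ and the matrix $A$ are fixed, and $\eta$ is small unless stated otherwise. The positive constants $c,C$ depend only on $A$ and may change from line to line. We put $\varepsilon=\lambda_n/(2\lambda_1)$.

Let $\mathrm{Gr}_k$ be the set of orthogonal projectors of rank $k$, with its invariant probability measure $dP$. For invertible $G$, let $G\cdot P$ be the projector onto $G\operatorname{Ran}P$. Let $\Pi_k(W)$ project onto the span of the first $k$ columns of $W$, and let $E_k=\Pi_k(I)$. These projectors form the *flag* of $W$, which determines $W$ up to column signs. Semi-decoupling means that
$$\Pi_k(W_t)=(I+\eta x_tx_t^T)\cdot\Pi_k(W_{t-1}).$$

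Since $B=b_nI-\sum_l\Delta_lE_l$, we have for $P\in\mathrm{Gr}_k$
$$H_k(P):=\operatorname{tr}(BP)-\operatorname{tr}(BE_k)=\sum_{l=1}^{n-1}\Delta_l\big(\min(k,l)-\operatorname{tr}E_lP\big).\tag{2.1}$$
Every term is nonnegative. Let $\nu_{k,\beta}$ be the probability measure proportional to $e^{-\beta H_k}dP$.

### 2.2. Reformulation of (1.1)

As in [7, 23], we linearize on $\wedge^k\mathbb R^n$, where $1\le k<n$. Put
$$\omega=e_1\wedge\dots\wedge e_k,\qquad\omega_*=e_1\wedge\dots\wedge e_{k-1}\wedge e_{k+1},\qquad\Lambda=\lambda_1+\dots+\lambda_k.$$
Because $xx^T$ has rank one, $\wedge^k(I+\eta xx^T)=I+\eta Y(x)$. Here $Y(x)$ is the derivation induced by $xx^T$, so it is symmetric and $0\le Y(x)\le|x|^2$. Define
$$L_t=\frac{I+\eta Y(x_t)}{1+\eta\Lambda},\qquad\bar L=\mathbb EL_t,\qquad\xi_t=L_t\cdots L_1\xi_0.$$
If $\xi_0$ is the wedge of the first $k$ columns of $W_0$, then $D_k(W_t)=\langle\omega,\xi_t\rangle/|\xi_t|$.

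The matrix $\bar L$ is diagonal and fixes $\omega$. Its largest eigenvalue on $\omega^\perp$ is $1-\eta\gamma_k/(1+\eta\Lambda)$, with eigenvector $\omega_*$. In the identity
$$\xi_t=\bar L^t\xi_0+\sum_{j=1}^t\bar L^{t-j}(L_j-\bar L)\xi_{j-1}\tag{2.2}$$
the terms are orthogonal in $L^2$. Also $\mathbb E|\xi_j|^2\le(1+C\eta^2)^j|\xi_0|^2$, and $\langle\omega,\xi_j\rangle$ is a martingale. Using Doob's inequality for the second bound, we get for any unit vector $\xi_0$ and $t\le\eta^{-2}$
$$\mathbb E|\xi_t-\bar L^t\xi_0|^2\le C\eta^2t,\qquad\mathbb E\max_{j\le t}\langle\omega,\xi_j-\xi_0\rangle^2\le C\eta^2t.\tag{2.3}$$

**Lemma 2.1** (mixing of the flag). *The chain (1.1) has a unique invariant measure $\mu_\eta$ on $SO(n)$. For every $W_0$, the law of the flag of $W_t$ is within $\eta^{-C}e^{-c\eta t}$ of its stationary law in total variation. Moreover, $D_k(W_t)\ne0$ almost surely for $t\ge2n$.*

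Put $\Gamma=2+\sum_k\max H_k$. We fix an integer $t_0$ of order $\eta^{-2}$ such that this distance is at most $e^{-\Gamma/\eta}$ for $t\ge t_0$.

## 3. The SGA step as a chain of collisions

### 3.1. One collision

For $0\le s<1$, a unit vector $u$ and $P\in\mathrm{Gr}_k$ with $1\le k<n$, define
$$M(u)=(1-s)I+2suu^T,\qquad P'=M(u)\cdot P,\qquad u'=\frac{(2P-I)u+su}{|(2P-I)u+su|}.\tag{3.1}$$
We call $(P,u)\mapsto(P',u')$ a *collision*.

**Lemma 3.1.** *The collision is an involution and preserves $dP\,du$. It satisfies*
$$P'+su'u'^T=P+suu^T,\qquad M(u)P=P'M(u'),\qquad|u'-(2P-I)u|\le2s.$$

### 3.2. Collisions in series

Let $U=(P_1,\dots,P_{n-1})$ with $P_k\in\mathrm{Gr}_k$. Put
$$\mathcal H(U)=\sum_kH_k(P_k),\qquad\hat\pi_\beta=\bigotimes_k\nu_{k,\beta},\qquad V_k(U)=\operatorname{Ran}(P_{n-1}\cdots P_k).$$
Call $U$ *regular* if $\dim V_k(U)=k$ for all $k$. Irregular tuples form a proper algebraic subset, so regular tuples form an open set of full measure.

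Given a sample $x$, let $r=|x|^2$, $u=x/|x|$ and $s=\eta r/(2+\eta r)$. Then $M(u)$ is a positive multiple of $I+\eta xx^T$. Collide $u$ with $P_{n-1}$, collide the outgoing vector with $P_{n-2}$, and continue down to $P_1$. Let $U'$ be the new tuple, and let $x'$ be $|x|$ times the last outgoing vector.

By Lemma 3.1 and polar coordinates, $(U,x)\mapsto(U',x')$ preserves $dU\,dx$. Its inverse performs the collisions in the opposite order. Repeated use of $M(u)P=P'M(u')$ gives
$$M(u)P_{n-1}\cdots P_k=P'_{n-1}\cdots P'_k\,M(\tilde u)$$
for some unit vector $\tilde u$. Therefore
$$V_k(U')=(I+\eta xx^T)V_k(U)\qquad\text{for all }k.\tag{3.2}$$
Thus the flag of $U$ performs one SGA step. Since $(1/\eta+r/2)s=r/2$, the first identity of Lemma 3.1 gives
$$\Big(\frac1\eta+\frac r2\Big)\mathcal H(U')+\frac12x'^TBx'=\Big(\frac1\eta+\frac r2\Big)\mathcal H(U)+\frac12x^TBx.\tag{3.3}$$

**Proposition 3.1.** *For all $\eta,r>0$, one step of (1.1) conditioned on $|x|^2=r$ preserves $\pi_{1/\eta+r/2}$.*

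*Proof.* Let $U\sim\hat\pi_{1/\eta+r/2}$ be independent of $x$. By (3.3), the joint density of $(U,x)$ is unchanged by the measure-preserving map above. Hence $U'$ has the law of $U$. The claim follows from (3.2), because (1.1) commutes with changes of column signs. ∎

### 3.3. Transport of densities

For Gaussian samples the parameter $1/\eta+r/2$ changes at every step, so we need to control the accumulated error.

Fix $\ell\ge0$ and $\beta=1/\eta+\ell$. Let $(U^-,x^-)$ be the preimage of $(U,x)$, and set
$$\delta=\frac{x^TBx-(x^-)^TBx^-}2=\Big(\frac1\eta+\frac r2\Big)\big(\mathcal H(U^-)-\mathcal H(U)\big),\qquad\alpha=\frac{r/2-\ell}{1/\eta+r/2}.\tag{3.4}$$
Suppose the tuple has density $g$ with respect to $\hat\pi_\beta$. By a change of variables, its density after one step is
$$\mathcal Sg(U)=\mathbb E\big[e^{\alpha\delta}g(U^-)\big],\qquad x\sim N(0,A).\tag{3.5}$$

**Lemma 3.2.** *Let $\Theta=(2P_{n-1}-I)\cdots(2P_1-I)$, $K=\Theta^TB\Theta-B$ and $h_\ell(\lambda)=2\lambda^2+(\operatorname{tr}A-2\ell)\lambda$. The following hold uniformly in $U$.*

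1. *$\delta\le\frac12(1-2\varepsilon)x^TBx$ and $\delta=-\frac12x^TKx+O(\eta r^2)$.*
2. *$\mathbb E[\alpha\delta]=-\frac\eta4\operatorname{tr}(h_\ell(A)K)+O(\eta^2)$ and $\mathbb E[(\alpha\delta)^2]=O(\eta^2)$.*
3. *$\mathbb Ee^{\theta\alpha\delta}=1+\theta\,\mathbb E[\alpha\delta]+O(\eta^2)$ for $0\le\theta\le1+2\varepsilon$.*
4. *$\operatorname{tr}(h(A)K)\ge0$ if $h$ increases on $[0,\lambda_1]$, and $\operatorname{tr}(h(A)K)\le0$ if $h$ decreases there.*

This subsection also applies when $U$ is a single projector $P\in\mathrm{Gr}_k$, with $\mathcal H=H_k$ and $\Theta=2P-I$. In that case $U^-=(I+\eta xx^T)\cdot P$, because a collision is an involution.

## 4. The invariant measure

### 4.1. Comparison with the explicit law

**Theorem 4.1.** *There is $C=C(A)$ such that, for all small $\eta$ and every Borel set $S\subset SO(n)$ of Haar measure at least $e^{-1/\eta}$,*
$$C^{-1}\pi_{1/\eta}(S)\le\mu_\eta(S)\le C\pi_{1/\eta}(S).$$

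*Proof.* Both $\pi_\beta$ and, by uniqueness, $\mu_\eta$ are invariant under changing an even number of column signs. We may therefore replace $1_S$ by its average over these changes. This is a function of the flag with values in $[0,1]$. By (3.2), running the tuple for $t_0$ steps from any regular start produces the stationary flag, up to an error $e^{-\Gamma/\eta}$.

For $\ell=0$ the function $h_\ell$ increases. Lemma 3.2 gives $\mathcal S1\le1+C\eta^2$, hence $\mathcal S^{t_0}1\le C$. Starting from $\hat\pi_{1/\eta}$, we obtain
$$\mu_\eta(S)\le C\pi_{1/\eta}(S)+e^{-\Gamma/\eta}.$$

For $\ell=\frac12\operatorname{tr}A+2\lambda_1$ the function $h_\ell$ decreases on $[0,\lambda_1]$. Now $\mathcal S1\ge1-C\eta^2$, hence $\mathcal S^{t_0}1\ge c$. Since $\mathcal H$ is bounded, $\hat\pi_{1/\eta+\ell}\ge c\,\hat\pi_{1/\eta}$. Thus
$$\mu_\eta(S)\ge c\,\pi_{1/\eta}(S)-e^{-\Gamma/\eta}.$$

Finally, $\pi_0$ is rotation invariant and so equals Haar measure. Therefore
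$$\pi_{1/\eta}(S)\ge e^{-\max\mathcal H/\eta}\pi_0(S)\ge e^{-(\Gamma-1)/\eta},$$
which absorbs both errors. ∎

### 4.2. The free energy and the stable manifolds

The function $\mathcal F$ in (1.4) is continuous because $\mathcal K$ is compact. Conjugating tuples by $W$ shows that
$$\mathcal F(W)=\inf\{\mathcal H(U):(V_k(U))_k\text{ is the flag of }W\}.\tag{4.1}$$

**Theorem 4.2.** *For every nonempty open set $S\subset SO(n)$,*
$$\lim_{\eta\to0}\eta\log\mu_\eta(S)=-\inf_S\mathcal F.$$
*Moreover,*
$$\mathcal F(W)\ge\sum_{k=1}^{n-1}\Delta_k\big(k-\|W_{[k]}\|_F^2\big),\tag{4.2}$$
*with equality at every signed permutation matrix. Consequently (1.5) holds for every $\sigma$.*

*Proof.* **The limit.** Let $\tilde S$ be the open set of regular tuples whose flag belongs to some frame in $S$. Then $2^{1-n}\hat\pi_\beta(\tilde S)\le\pi_\beta(S)\le\hat\pi_\beta(\tilde S)$. Laplace's principle gives $\beta^{-1}\log\hat\pi_\beta(\tilde S)\to-\inf_{\tilde S}\mathcal H$. Now apply Theorem 4.1 and (4.1).

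**The lower bound.** Let $U$ be as in (4.1), and fix $l$. For $k\ge l$, let $Q_k$ project onto $\operatorname{Ran}(P_k\cdots P_l)$. Then $Q_l=P_l$ and $Q_{n-1}=\Pi_l(W)$.

For $k>l$, the projector $P_k-Q_k$ has range $\operatorname{Ran}P_k\cap(\operatorname{Ran}Q_{k-1})^\perp$. Hence $Q_{k-1}+P_k-Q_k$ is an orthogonal projector, and its trace against $E_l$ is at most $l$. In other words,
$$l-\operatorname{tr}E_lQ_k\le(l-\operatorname{tr}E_lQ_{k-1})+(l-\operatorname{tr}E_lP_k).$$
Iterating gives $l-\|W_{[l]}\|_F^2\le\sum_{k\ge l}(l-\operatorname{tr}E_lP_k)$. Multiply by $\Delta_l$, sum over $l$ and use (2.1). This proves (4.2).

**Equality.** At the flag of $[e_{\sigma(1)},\dots,e_{\sigma(n)}]$, the right side of (4.2) is $\sum_l\Delta_lc_l(\sigma)$. We prove the matching upper bound by induction on the dimension. Write $\mathcal F_n$ for the free energy in dimension $n$, with $\mathcal F_1=0$.

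Suppose $W=[w_1,\dots,w_n]$ satisfies $w_n\cdot e_n\ne0$. The subspaces
$$V'_l=\operatorname{span}(w_1,\dots,w_l,w_n)\cap e_n^\perp$$
form a flag $V'$ in $\mathbb R^{n-1}$. The projector $I-w_nw_n^T$ maps $V'_l$ onto $\operatorname{span}(w_1,\dots,w_l)$. Appending this projector to any tuple that represents $V'$ gives
$$\mathcal F_n(W)\le b_n-w_n^TBw_n+\mathcal F_{n-1}(V').\tag{4.3}$$

Take $w_j=O_ae_{\sigma(j)}$, where $O_a$ is a rotation, $O_a\to I$ as $a\downarrow0$, and $O_a^Te_n$ is proportional to $\sum_ia^{n-i}e_i$. Let $T_l=\{\sigma(1),\dots,\sigma(l),\sigma(n)\}$. As $a\downarrow0$, the space $V'_l$ tends to the coordinate subspace indexed by $T_l\setminus\{\max T_l\}$. These subspaces form the flag of a permutation $\sigma'$ of $\{1,\dots,n-1\}$.

Since $\max T_l>l$, we have
$$c_l(\sigma')=c_l(\sigma)-1_{\{l\ge\sigma(n)\}},\qquad1\le l\le n-1.$$
By continuity, (4.3) and the induction hypothesis bound $\mathcal F_n$ at $\sigma$ by
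$$b_n-b_{\sigma(n)}+\sum_l\Delta_lc_l(\sigma')=\sum_l\Delta_lc_l(\sigma).$$

**The stable manifolds.** Since $\|W_{[k]}\|_F^2\le\operatorname{rank}W_{[k]}$, the first equality in (1.5) follows from (1.3), (4.2) and the equality case. For the second, note that $\sum_l\Delta_lc_l(\sigma)=\sum_j(b_{\sigma(j)}-b_j)_+$ and $\sum_j(b_{\sigma(j)}-b_j)=0$. ∎

### 4.3. An example

For $n=3$, formula (4.1) reads
$$\mathcal F(W)=b_3-b_1-w_3^TBw_3+\min\{u^TBu:|u|=1,\ u\perp w_2\}.$$
On the circle $w_1=e_3$ this is the constant $b_3-b_1$, although the circle carries nonconstant orbits of (1.2). The Landau–Lifshitz–Gilbert formulation in [1] uses a free energy for which the flow is purely dissipative. The free energy selected by the noise is different, since the flow conserves it along these orbits.

## 5. Transitions between the stable equilibria

Let $\tau_k=\inf\{t:D_k(W_t)\le-1/2\}$.

**Theorem 5.1** (Eyring–Kramers law). *Fix $1\le k<n$ and $W_0$ with $D_k(W_0)>0$. Let $\kappa_k$ be given by (1.6). As $\eta\to0$, the variable $\kappa_k\tau_k$ converges in law to an exponential variable of mean one, and $\kappa_k\mathbb E\tau_k\to1$.*

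We drop the index $k$ from $D,H,\gamma,\Delta,\rho,\kappa,\tau$. Put $P_t=\Pi_k(W_t)$ and $\chi_t=\operatorname{sgn}D(W_t)$, and let $\bar\mu$ be the stationary law of $P_t$. Note that $|D(W_t)|$ is a function of $P_t$, and $\chi_t\chi_{t+1}$ is a function of $(P_t,x_{t+1})$. In this section
$$\ell=\tfrac12\operatorname{tr}A+\lambda_k+\lambda_{k+1},\qquad\beta=1/\eta+\ell,\qquad\nu=\nu_{k,\beta},\qquad t_1=\lfloor e^{\Delta/(2\eta)}\rfloor.$$

### 5.1. Estimates near the connecting orbits

The circle $\mathcal C=\{P\in\mathrm{Gr}_k:E_{k-1}\le P\le E_{k+1}\}$ joins the stable point $\omega$ to the saddle $\omega_*$. Our choice of $\ell$ makes $\nu$ asymptotically exact along this circle.

**Lemma 5.1.** *There is a probability density $g\le C$ with respect to $\nu$ such that $\|\bar\mu-g\nu\|_{TV}\le e^{-\Gamma/\eta}$. It satisfies $g(P)\to1$ as $\eta\to0$ and $\operatorname{dist}(P,\mathcal C)\to0$ jointly.*

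**Lemma 5.2.**

1. *For every $W_0$, $\ \mathbb P(\chi_1\ne\chi_0)\le Ce^{(1+\varepsilon)(H(P_0)-\Delta)/\eta}$.*
2. *There is $T=T(A)>0$ such that, if $P_0=E_k$, then $\mathbb Ee^{(1+\varepsilon)H(P_t)/\eta}\le C$ for $t\le T/\eta$.*

**Lemma 5.3.** *Represent $P$ by a unit vector $\xi\in\wedge^k\mathbb R^n$, and let $D=\langle\omega,\xi\rangle$.*

1. *$H\ge\Delta(1-D^2)+c\operatorname{dist}(P,\mathcal C)^2$.*
2. *$\nu(|D|\le d)\le C(1+d/\sqrt\eta)\,e^{-\Delta(1-d^2)/\eta}$ for $0\le d\le1$.*
3. *Under $\nu$, the vector $(\xi/D-\omega)/\sqrt\eta$ is tight, and its $\omega_*$ component tends in law to $N(0,1/(2\Delta))$.*
4. *Orient $\xi$ by $\langle\xi,\omega_*\rangle\ge0$, and let $y=D/\sqrt\eta$. On each set $|y|\le R$, the image of $e^{\beta\Delta}\nu$ under $(y,\xi)$ converges weakly to the product of $\rho\sqrt{\Delta/\pi}\,e^{\Delta y^2}dy$ and the point mass at $\omega_*$.*

Lemma 5.2(1) remains true with $1$ in place of $1+\varepsilon$, because probabilities are at most one. Also $\int e^{-\beta H}dP\ge\eta^C$. Together with Lemma 5.1 this gives
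$$\mathbb P_{\mu_\eta}(\chi_1\ne\chi_0)\le\eta^{-C}e^{-\Delta/\eta}.\tag{5.1}$$
For each fixed $d_0>0$ it follows that, uniformly over $|D(W_0)|\ge d_0$,
$$\mathbb P(\chi_t\ne\chi_0\text{ for some }t\le t_1)\to0.\tag{5.2}$$
Indeed, (2.3) covers the times up to $\lceil\eta^{-3/2}\rceil$. At that time the flag is stationary up to $o(1)$ by Lemma 2.1, and (5.1) covers the remaining steps.

### 5.2. The flux through the saddle

**Proposition 5.1.** *Let $p(t)=\mathbb P_{\mu_\eta}(\chi_t\ne\chi_0)$ and $m=\lfloor T/\eta\rfloor$. Uniformly for $t_0\le t\le t_1$,*
$$p(t+m)-p(t)=(1+o(1))\,m\kappa.$$

*Proof.* Fix any choice $t=t(\eta)$ in this range. By stationarity,
$$p(t+m)-p(t)=\mathbb E\big[\chi_m\chi_{t+m}1_{\{\chi_0\ne\chi_m\}}\big].$$
The matrices $L_j$ are symmetric, so $\chi_j=\operatorname{sgn}\langle\zeta_j,\xi_0\rangle$ with $\zeta_j=L_1\cdots L_j\omega$. These vectors are independent of $\xi_0$, and each $\zeta_j$ has the law of $\xi_j$ started at $\omega$. By Lemma 5.1, the last expectation is $\mathbb E\mathcal I+O(e^{-\Gamma/\eta})$, where
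$$\mathcal I=\int1_{\{\langle\omega,\xi\rangle\langle\zeta_m,\xi\rangle<0\}}\operatorname{sgn}\big(\langle\zeta_m,\xi\rangle\langle\zeta_{t+m},\xi\rangle\big)\,g\,d\nu.$$

**Uniform integrability.** By Lemma 5.2, the event $\langle\zeta_m,\omega\rangle\le0$ has probability at most $Cme^{-(1+\varepsilon)\Delta/\eta}$. We may discard it.

Otherwise let $d$ be the sine of the acute angle between $\zeta_m$ and $\omega$. The integrand vanishes unless $|D|\le d$. Writing $H(\zeta_m)$ for the value of $H$ at the subspace of $\zeta_m$, we have $\Delta d^2\le H(\zeta_m)$. Lemma 5.3(2) gives
$$e^{\beta\Delta}|\mathcal I|\le C(1+d/\sqrt\eta)e^{\Delta d^2/\eta}\le Ce^{(1+\varepsilon/2)H(\zeta_m)/\eta}.$$
The right side is uniformly integrable by Lemma 5.2(2).

**The limit.** Put $a=e^{-\gamma T}$. Applying (2.2) and (2.3) with the samples in reverse order gives
$$\zeta_m=\omega+\sum_{j=1}^m\bar L^{j-1}(L_j-\bar L)\omega+O_{L^2}(\eta).$$
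The variable $\langle\omega_*,Y(x)\omega\rangle=(x\cdot e_k)(x\cdot e_{k+1})$ is centered, with variance $\lambda_k\lambda_{k+1}=\gamma/\Delta$. Thus $\zeta_m=\omega+\sqrt\eta Z$ with $Z$ tight. By the central limit theorem,
$$\langle Z,\omega_*\rangle\Rightarrow z\sim N\big(0,(1-a^2)/(2\Delta)\big).$$

Next, $\zeta_{t+m}=L_1\cdots L_m\tilde\zeta$, where $\tilde\zeta$ is independent of $L_1,\dots,L_m$ and has the law of $\zeta_t$. By (5.2), $\langle\tilde\zeta,\omega\rangle>0$ with probability tending to one. By Lemmas 2.1 and 5.1, the law of its subspace is within $o(1)$ of $\nu$ in total variation.

Lemma 5.3(3) now shows that, after a positive rescaling, $\tilde\zeta=\omega+\sqrt\eta\tilde Z$ with $\tilde Z$ tight. Its component $\langle\tilde Z,\omega_*\rangle$ tends in law to $z_0\sim N(0,1/(2\Delta))$, independent of $z$. By (2.3), $\zeta_{t+m}$ is a positive multiple of
$$\omega+\sqrt\eta\,\big(Z+\bar L^m\tilde Z+o_{\mathbb P}(1)\big).$$

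The integrand of $\mathcal I$ is supported in $|y|\le|Z|$. Lemmas 5.1 and 5.3(4), with uniform integrability, give
$$e^{\beta\Delta}\,\mathbb E\mathcal I\to\rho\sqrt{\frac\Delta\pi}\;\mathbb E\int1_{\{y(y+z)<0\}}\operatorname{sgn}\big((y+z)(y+z+az_0)\big)e^{\Delta y^2}dy.\tag{5.3}$$
The right side equals $\rho\gamma T/\pi$, as computed in Section 6.4. This proves the proposition. ∎

### 5.3. Proof of Theorem 5.1

By (5.1), $p(t)=o(\kappa t_1)$ for $t\le t_0+m$. Summing the increments in Proposition 5.1 therefore gives
$$p(t_1)=(1+o(1))\kappa t_1.$$

Divide time into alternating gaps of length $t_0$ and blocks of length $t_1$, starting with a gap. Call a block *reversing* if $\chi$ differs at its two ends. Given the history up to the start of the preceding gap, a block is reversing with probability $p(t_1)+O(e^{-\Gamma/\eta})$. Since $t_0\ll t_1\ll1/\kappa$, the time of the first reversing block, multiplied by $\kappa$, tends in law to an exponential variable of mean one.

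Fix $u>0$. There are at most $\eta^{-C}e^{\Delta/(2\eta)}$ blocks before time $u/\kappa$. Each of the following holds with probability tending to one:

- No sign change occurs in a gap before time $u/\kappa$. This follows from (5.2) for the first gap and from (5.1) for the others.
- $|D|>1/2$ at both ends of all these blocks. Indeed, $\bar\mu(|D|\le1/2)\le\eta^{-C}e^{-3\Delta/(4\eta)}$ by Lemmas 5.1 and 5.3(2).
- The sign stays negative on $[\tau,\tau+t_1]$ if $\tau<\infty$. This follows from (5.2) and the strong Markov property.

On these events, if either $\tau$ or the first reversing block occurs before time $u/\kappa$, then $\tau$ lies in that block. This proves convergence in law.

From an arbitrary initial frame, with probability at least $1-e^{-1}-o(1)$, some block before time $1/\kappa$ is reversing and has $|D|>1/2$ at both ends. Hence $\mathbb P(\tau>1/\kappa)\le1/2$ uniformly in $W_0$. By the Markov property, $\kappa\tau$ has a uniform exponential tail, so its mean converges too. ∎

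### 5.4. Decreasing learning rates

**Corollary 5.1.** *Run (1.1) with $\eta_t=a/\log(t+1)$ from any $W_0$. Almost surely, the sign of $D_k(W_t)$ is eventually constant if $0<a<\Delta_k$, and it changes infinitely often if $a>\Delta_k$.*

*Proof.* Consider the window of $\lceil\log^3t\rceil$ steps ending at a large time $t$. Let $\eta_-$ and $\eta_+$ be the smallest and largest rates in it.

The algorithm depends on the samples only through $\sqrt{\eta_j}x_j$. For $\eta\le\eta'$, the density of $N(0,\eta A)$ is at most $(\eta'/\eta)^{n/2}$ times that of $N(0,\eta'A)$. The product of these factors over the window tends to one. Hence the law of the scaled samples is at most twice their law at constant rate $\eta_+$, and at least half their law at constant rate $\eta_-$.

The window is longer than $t_0+m$. By Lemma 2.1 and (5.1),
$$\mathbb P(\chi_t\ne\chi_{t-1})\le t^{-\Delta/a+o(1)},$$
which is summable for $a<\Delta$.

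Conversely, $p(m)\ge p(t_0+m)-p(t_0)\ge ce^{-\Delta/\eta}$. So, given the past, the window contains a sign change with probability at least $t^{-\Delta/a+o(1)}$. For $a>\Delta$, apply the conditional Borel–Cantelli lemma to consecutive disjoint windows. ∎

For example, let $\lambda_k=k^{-2}$, so that $\Delta_k=2k+1$. The first column has the largest spectral gap, yet it is the first to lose its orientation.

### 5.5. The case of $p<n$

Complete an $n\times p$ initial frame to a matrix in $SO(n)$. By semi-decoupling, the first $p$ columns of (1.1) perform the $p$-column algorithm. Its invariant measure is therefore the image of $\mu_\eta$, and its rate function is the minimum of $\mathcal F$ over completions. Theorem 5.1 and Corollary 5.1 hold unchanged for $k\le p$.

## 6. Appendix: proofs of lemmas and omitted calculations

### 6.1. Section 2

*Proof of Lemma 2.1.* Put $y_j=\sqrt\eta x_j$ and
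$$\mathcal G(y)=(I+y_{2n}y_{2n}^T)\cdots(I+y_1y_1^T).$$
We use the Carbery–Wright inequality [24]: a nonzero polynomial $F$ of degree at most $d$ in a nondegenerate Gaussian vector satisfies $\mathbb P(|F|\le a\|F\|_{L^2})\le Cd\,a^{1/d}$. After rescaling, it follows that
$$\mathbb P(|F(y)|\le a)\le\eta^{-C}a^c,\tag{6.1}$$
uniformly over any compact family of nonzero polynomials of bounded degree.

**Uniqueness.** At $y=(e_1,\dots,e_n,e_n,\dots,e_1)$ we have $\mathcal G=4I$. For $j\ge i$, varying the first copy of $e_i$ in the direction $e_j$ gives a derivative proportional to $e_ie_j^T+2e_je_i^T$. Varying the second copy gives its transpose. These matrices span $\mathbb R^{n\times n}$, so $\mathcal G$ is a submersion at this point.

Hence the law of $\mathcal G$ dominates a multiple of Lebesgue measure near $4I$. The law of $W_{2n}$ then dominates a multiple of Haar measure on a ball about $W_0$, with radius and multiple independent of $W_0$. Since $SO(n)$ is compact and connected, a power of the transition kernel satisfies Doeblin's condition. This gives existence and uniqueness.

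The image of $\mathcal G$ contains an open set. Thus $\langle\zeta,\wedge^k\mathcal G(y)\xi\rangle$ is a nonzero polynomial for all unit decomposable $\zeta,\xi$. This proves the assertion about $D_k$, and it makes (6.1) available for this family.

**Contraction.** Let $L=L_m\cdots L_1$ with $2n\le m\le\eta^{-5/4}$, and let $\xi$ be unit and decomposable. The vector $\zeta=L_{2n+1}\cdots L_m\omega$ is independent of the first $2n$ samples. By (2.3), $|\zeta|\ge1/2$ except with probability $C\eta^{3/4}$. Since $|L\xi|\ge|\langle\zeta,L_{2n}\cdots L_1\xi\rangle|$, (6.1) gives a constant $C_0$, independent of $m$, with
$$\mathbb P(|L\xi|<\eta^{C_0})\le\eta^{1/2}.$$
We also always have $|L\xi|\ge e^{-\eta\Lambda m}$.

Let $\tilde\xi\ne\pm\xi$ be another such vector, and let $X=|L\xi\wedge L\tilde\xi|/|\xi\wedge\tilde\xi|$, with wedges taken in $\wedge^2(\wedge^k\mathbb R^n)$. The two largest eigenvalues of $\mathbb EY$ sum to $2\Lambda-\gamma_k$. Thus $\mathbb E(\wedge^2L_j)^2\le1-2\gamma_k\eta+C\eta^2$, and $\mathbb EX^2\le e^{-\gamma_k\eta m}$.

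The sine of the angle between the two vectors is multiplied by $X'=X/(|L\xi||L\tilde\xi|)$. Choose $m=\lceil C_1\eta^{-1}\log\eta^{-1}\rceil$ so that $e^{-\gamma_k\eta m/2}\le\eta^{2C_0+1}$. Split according to whether both norms are at least $\eta^{C_0}$, and use Cauchy–Schwarz on the exceptional event. For $0<a\le1$ this gives
$$\mathbb E(X')^a\le\eta^a+2\eta^{1/4-C_2a}.$$
For a small fixed $a$, the right side is at most $\eta^{a/2}$.

Iterate over blocks of length $m$, placing any incomplete block first. The sine is at most one, and it bounds the operator distance between the projectors. So two flags driven by the same samples have mean distance at most $\eta^{-C}e^{-c\eta t}$ at time $t$.

**Smoothing.** We use integration by parts as in [25]. Let $J(y)$ be a maximal minor of $D\mathcal G$ that is not identically zero. For skew-symmetric $\Omega$, Cramer's rule gives a polynomial vector field $v$, linear in $\Omega$, with $D\mathcal G\,v=J\mathcal G\Omega$.

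Put $\psi=J^2/(J^2+a^2)$ with $0<a\le1$. For smooth compactly supported $f$ with $|f|\le1$, Gaussian integration by parts gives
$$\Big|\frac d{d\theta}\mathbb E\big[\psi f(\mathcal Ge^{\theta\Omega})\big]\Big|=\Big|\mathbb E\Big[\frac J{J^2+a^2}\,\partial_v\big(f(\mathcal Ge^{\theta\Omega})\big)\Big]\Big|\le C\eta^{-1}a^{-2}\|\Omega\|.$$
By (6.1), $\mathbb E(1-\psi)\le\eta^{-C}a^c$. For $\|\Omega\|\le1$, take $a=\|\Omega\|^{1/3}$. Then the laws of $\mathcal G$ and $\mathcal Ge^\Omega$ are within $\eta^{-C}\|\Omega\|^c$ in total variation. This bound is trivial for larger $\Omega$.

Two flags at distance $d$ differ by a rotation $e^\Omega$ with $\|\Omega\|\le Cd$. Compare the given flag with a stationary one, using contraction up to time $t-2n$ and smoothing for the last $2n$ steps. Jensen's inequality completes the proof. ∎

### 6.2. Section 3

*Proof of Lemma 3.1.* Write $u=\cos\theta\,f_1+\sin\theta\,f_2$ with unit vectors $f_1\in\operatorname{Ran}P$ and $f_2\in\ker P$. Identify their span with $\mathbb C$, so that $f_1=1$ and $u=e^{i\theta}$. Both $P$ and $M(u)$ preserve this plane and its complement. On the complement $M(u)=1-s$. On the plane,
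$$Pz=\operatorname{Re}z,\qquad M(u)z=z+se^{2i\theta}\bar z.$$
Write $1+se^{2i\theta}=\varrho e^{i\phi}$ with $\varrho>0$. Let $O$ be the reflection $z\mapsto e^{i\phi}\bar z$, extended by the identity. Then
$$M(u)f_1=\varrho Of_1,\qquad(2P-I)u+su=e^{-i\theta}+se^{i\theta}=\varrho Ou.$$
Thus $P'=OPO$ and $u'=Ou$.

On the plane, $P+suu^T=\frac12((1+s)I+\varrho O)$. So this matrix commutes with $O$, which gives the first identity.

The matrix $OM(u)P$ equals $\varrho P$ on the plane and $(1-s)P$ on its complement. It is therefore symmetric, and $M(u)P=OPM(u)O=P'M(u')$. The bound on $u'$ is immediate from (3.1).

The collision commutes with the action of $O(n)$, so applying it twice acts by $O^2=I$. It also keeps each point in its $O(n)$-orbit. It therefore preserves the invariant probability measure on every orbit, and hence preserves $dP\,du$. ∎

*Proof of Lemma 3.2.* Since $|x^-|=|x|$, we have $(x^-)^TBx^-\ge b_1r\ge2\varepsilon\,x^TBx$. Lemma 3.1 gives $x^-=\Theta x+O(\eta r^{3/2})$. This proves (1).

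It follows that
$$\alpha\delta=-\frac\eta4(r-2\ell)\,x^TKx+O\big(\eta^2(1+r)^3\big),\qquad|\alpha\delta|\le C\eta(1+r)^2.$$
Wick's formula gives $\mathbb E[r\,x^TKx]=\operatorname{tr}A\operatorname{tr}(AK)+2\operatorname{tr}(A^2K)$. This proves (2).

We have $\alpha<1$, and $\alpha<0$ only when $r<2\ell$. So (1) gives
$$\max(1,e^{\theta\alpha\delta})\le Ce^{(1-4\varepsilon^2)x^TBx/2}.$$
This bound remains integrable after multiplication by any polynomial. Taylor's formula proves (3).

Finally, $\operatorname{tr}(h(A)K)=\sum_{i,j}\Theta_{ji}^2h(\lambda_i)b_j-\sum_ih(\lambda_i)b_i$, and $(\Theta_{ji}^2)$ is doubly stochastic. Birkhoff's theorem and the rearrangement inequality prove (4). ∎

### 6.3. Section 5

*Proof of Lemma 5.1.* Use (3.5) for a single projector, and set $g_t=\mathcal S^t1$ and $g=g_{t_0}$. Lemma 2.1 gives the total variation bound. The reversed collision is the algorithm itself, so for $m\le t$
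$$g_t(P)=\mathbb E_P\big[e^{R_m}g_{t-m}(P_m)\big],\qquad R_m=\sum_{j=1}^m\Big(\frac{|x_j|^2}2-\ell\Big)\big(H(P_j)-H(P_{j-1})\big).$$
The terms containing $\ell$ telescope to a bounded quantity. Lemma 3.2 with $\ell=0$ therefore gives $\mathbb E_Pe^{(1+\varepsilon)R_t}\le C$ for $t\le t_0$. In particular, $g_t\le C$ for these $t$.

Take $m=\lceil\eta^{-5/4}\rceil$ and $d_j=\operatorname{dist}(P_j,\mathcal C)$. For a single projector,
$$\operatorname{tr}(h_\ell(A)K)=4\sum_{i<j}\big(h_\ell(\lambda_i)-h_\ell(\lambda_j)\big)(b_j-b_i)P_{ij}^2.$$
Our choice of $\ell$ gives $h_\ell(\lambda_k)=h_\ell(\lambda_{k+1})$. All entries $P_{ij}$ with $i<j$ other than $P_{k,k+1}$ vanish on $\mathcal C$. By Lemma 3.2, the increment $R_{j+1}-R_j$ thus has conditional mean $O(\eta d_j^2+\eta^2)$ and conditional second moment $O(\eta^2)$.

If $d_0$ is small, there are projectors $Q^-\le P_0\le Q^+$ within $Cd_0$ of $E_{k-1}$ and $E_{k+1}$, respectively. Drive them with the same samples. The inclusions persist, so
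$$d_j\le C\big(\|Q_j^--E_{k-1}\|+\|Q_j^+-E_{k+1}\|\big).$$
Apply (2.3) in ranks $k\pm1$; ranks $0$ and $n$ contribute nothing. This gives $\mathbb Ed_j^2\le C(d_0^2e^{-c\eta j}+\eta^2j)$. Therefore
$$\mathbb E|R_m|\le C\big(d_0^2+\eta^3m^2+\eta^2m+\eta\sqrt m\big)\to0\qquad\text{as }\eta,d_0\to0.$$

By uniform integrability, $\mathbb E|e^{R_m}-1|\to0$. Lemma 2.1 now gives $g(P)=\bar\mu(g_{t_0-m})+o(1)$, and the first term does not depend on $P$. Since $\nu$ concentrates at $E_k\in\mathcal C$, $g\le C$ and $\nu(g)=1$, that term tends to one. ∎

*Proof of Lemma 5.2.* (1) If the sample $x$ changes the sign, then some sample $ax$ with $0\le a\le1$ leads to a point with $D=0$. There $H\ge\Delta$ by Lemma 5.3(1). By (3.4) and Lemma 3.2(1),
$$\Delta-H(P_0)\le\frac\eta2(1-2\varepsilon)\,x^TBx.$$
The exponential Markov inequality gives the claim.

(2) By the same two results,
$$Z:=\frac{H(P_1)-H(P_0)}\eta=-\frac12x^TKx+O(\eta r^2),\qquad Z\le\frac12(1-2\varepsilon)x^TBx.$$
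We have $\operatorname{tr}(AK)\ge0$ and $\|K\|^2\le C\|P_0-E_k\|^2\le CH(P_0)$. For $0\le\theta\le1+2\varepsilon$, Taylor's formula gives $\mathbb Ee^{\theta Z}\le1+C_3(\eta+H(P_0))$. Hence
$$\mathbb Ee^{\theta H(P_1)/\eta}\le e^{C_3\eta}e^{(\theta+C_3\eta)H(P_0)/\eta}.$$
Starting from $\theta=1+\varepsilon$, we can iterate this inequality $\lfloor T/\eta\rfloor$ times with $T=\varepsilon/C_3$. ∎

*Proof of Lemma 5.3.* (1) Let $\theta_i$ be the principal angles between $P$ and $E_k$. The term $l=k$ of (2.1) is
$$\Delta\sum_i\sin^2\theta_i\ge\Delta\Big(1-\prod_i\cos^2\theta_i\Big)=\Delta(1-D^2).$$
The terms $l=k\pm1$ control $\|(I-P)E_{k-1}\|_F^2$ and $\|(I-E_{k+1})P\|_F^2$. If both norms are at most a small $d$, then $P$ is within $Cd$ of $\mathrm{diag}(I_{k-1},X,0)$ for a symmetric $2\times2$ block $X$. Rounding the eigenvalues of $X$ gives a point of $\mathcal C$ within $Cd$ of $P$.

(3) and (4). Near the coordinate subspace indexed by a set $S$, use the chart given by the basis $e_i+\sum_{j\notin S}Z_{ji}e_j$, $i\in S$. In this chart
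$$H=H(0)+\sum_{i\in S,\,j\notin S}(b_j-b_i)Z_{ji}^2+O(|Z|^4).$$
The density of $dP$ at the origin does not depend on $S$. Laplace's method at the unique minimum $E_k$ gives (3). It also shows that the normalizing constant of $\nu$ is asymptotic to this density times $\prod_{i\le k<j}(\pi/(\beta(b_j-b_i)))^{1/2}$.

By (1), the restriction of $\nu$ to $|D|\le R\sqrt\eta$ concentrates at $\omega_*$, with Gaussian domination in the transverse variables. In the chart at $\omega_*$ we have $H(0)=\Delta$ and $D=Z_{k,k+1}(1+O(|Z|^2))$, and the coefficient of $Z_{k,k+1}^2$ is $-\Delta$. Integrate out the other variables and divide by the normalizing constant. The factors with $i<k$ and $j>k+1$ cancel, and the remaining ones give (4).

(2) For $d\le1/2$, use $D$ and $k(n-k)-1$ normal variables as coordinates in a thin tube about the arc $\mathcal C\cap\{|D|\le3/4\}$. By (1), the tube contributes at most $Cd\,\eta^{-1/2}e^{-\Delta(1-d^2)/\eta}$. Its complement contributes at most $Ce^{-\Delta(1-d^2)/\eta}$. For $d>1/2$, integrating the bound from (1) around the whole circle gives $C\eta^{-1/2}e^{-\Delta(1-d^2)/\eta}$, which suffices. ∎

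### 6.4. The integral in (5.3)

Multiply $y,z,z_0$ by $\sqrt{2\Delta}$. Put $q=\sqrt{1-a^2}$ and $v=(y+z)/a$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

Given $y$, the variable $v$ has density $(a/q)\varphi((av-y)/q)$. Averaging the sign over $z_0$ gives $2\Phi(|v|)-1$. We also have the identity
$$e^{y^2/2}\varphi\big((av-y)/q\big)=e^{v^2/2}\varphi\big((ay-v)/q\big).$$
Integrating in $y$ over $yv<0$ shows that the right side of (5.3) is $\rho F(q)$, where
$$F(q)=\sqrt{\frac2\pi}\int_0^\infty e^{v^2/2}\,\Phi(-v/q)\,\big(2\Phi(v)-1\big)\,dv.$$
Differentiating in $q$ and integrating by parts,
$$F'(q)=\frac1{\pi q^2}\int_0^\infty v\,e^{-(q^{-2}-1)v^2/2}\big(2\Phi(v)-1\big)\,dv=\frac q{\pi(1-q^2)}.$$
Since $F(0+)=0$, we obtain $F(q)=-\frac1{2\pi}\log(1-q^2)=\gamma T/\pi$.
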